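# Sealed Epsilon Voting: The Quorum Needed to Guarantee a Privacy Level for a Vector Sum

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the epsilon voting system of Kohli and Laskowski, users elect the privacy parameter through a randomized chooser whose output is public. Even a unanimous vote cannot make strong protection certain. We study *sealed* voting, in which the elected value stays secret and the whole system must satisfy pure differential privacy at a level fixed by the votes. The task is to release a sum of $n$ bounded vectors in $\mathbb R^d$, and accuracy is measured by median error. For single-peaked preferences on the ballot $(0,1]$, a deterministic, truthful chooser lets any $d/\epsilon$ users enforce level $\epsilon$, with error $(1+O(d^{-1/2}))\,d/\epsilon$ at the elected level. This quorum is exact. If $\kappa d/\epsilon$ users suffice for every $\epsilon$, where $\kappa<1$, then every system has error $\Omega(n^{1-\kappa}(d/\epsilon)^\kappa)$ when all users vote for some $\epsilon\ge d/n$. We also find, up to universal constants, the accuracy allowed by each of Moulin's phantom medians with phantoms in $[d/n,1]$. For unrestricted preferences on a finite ballot with at least three entries, a truthful chooser that guarantees some $\epsilon\ge 4d/n$ at one vote vector forces error $\Omega((d/\epsilon)(n\epsilon)^{-1/d})$ at all of them.**

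## I. Introduction

The protection offered by differential privacy [2] depends on a parameter $\epsilon$, which is usually set by whoever holds the data. Kohli and Laskowski [1] propose that users vote on it instead, in part so that vulnerable minorities have a say. In their system, a chooser turns the votes into a value $\epsilon^*$, and a main mechanism then analyzes the data. Because votes are sensitive, the chooser is randomized and consumes a fraction $\lambda$ of the budget that it selects. They characterize the truthful, anonymous, private choosers for unrestricted and for single-peaked preferences.

The resulting guarantee is known only after the chooser's coins are tossed. A private chooser that can output the largest ballot entry at one vote vector must be able to output it at every vote vector. So users who all ask for strong privacy may still receive the weakest level on offer.

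We ask how far this guarantee can be strengthened. We want the votes alone to determine a level of privacy, which then holds for every output and covers both a user's record and her vote. As we will show, publishing $\epsilon^*$ makes such a guarantee useless, since the error can never fall below what the strictest promise requires. We therefore keep $\epsilon^*$ secret and release only the result of the analysis. The size of the noise still carries information about the votes, so the noise cannot react to them too quickly. This leads to our question:

> *How many votes does it take to guarantee a privacy level, if the system must stay accurate when those votes are not cast?*

We answer it for the release of a sum of bounded vectors in $\mathbb R^d$. Here a level $\epsilon\in[d/n,1]$ fixed in advance requires median error of order $d/\epsilon$.

Our main result is that, on the ballot $(0,1]$, the critical quorum is $d/\epsilon$ with leading constant exactly one (Theorem 3). At this quorum, a deterministic chooser works. It is truthful for single-peaked preferences, even against coalitions. Its error is within a constant of the fixed-$\epsilon$ benchmark, and the constant tends to one as $d$ grows. If the quorum is multiplied by any fixed $\kappa<1$, the error must grow polynomially in the number of users, and we find the exact exponent. This lower bound applies to all systems, truthful or not.

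Three further results complete the picture. Theorem 1 gives the optimal error, up to universal constants, at every vote vector and for every rule that promises levels in $[d/n,1]$. Theorem 4 gives the optimal worst-case loss of accuracy for each phantom median with that range, when the main mechanism sees only the elected level. Theorem 2 treats unrestricted preferences on finite ballots with at least three entries. There, when the ballot spans a wide range, accurately honoring even unanimous votes takes a number of users exponential in $d$.

Section II reviews earlier work. Sections III and IV set out the framework and the user model. Sections V and VI treat unrestricted and single-peaked preferences, and Section VII discusses limitations.

## II. Related Work

We build on three lines of research.

### A. Privacy Levels That Depend on the Input

The $(\lambda,B)$ privacy of [1] bounds the privacy loss by a function of the *output*, as does the ex-post privacy of Ligett et al. [3]. Our bound is a function of the *input*. It is a pure form of Krehbiel's endogenous differential privacy [4], which is the closest earlier work after [1]. The idea of protecting privacy preferences at the level that they themselves determine appears there, in markets that use payments. We study voting without payments and determine how quickly the level can respond.

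Ghosh and Roth [5] and Nissim, Vadhan and Xiao [6] prove impossibility results for buying data from users whose valuations are sensitive. The latter measure privacy loss separately at each input and argue along chains of inputs, as we do.

### B. Noise With a Secret Scale

For a fixed $\epsilon$, the $K$-norm mechanism of Hardt and Talwar [7] has mean error $d/\epsilon$ in the norm that defines sensitivity. Our Lemma 2 is their packing argument with one additional factor.

Nissim, Raskhodnikova and Smith [8] introduced noise whose scale varies slowly with the input, and Bun and Steinke [9] developed further distributions for it. The envelope in our Theorem 1 is a smooth upper bound in their sense, with a rate of smoothing that depends on the votes. Our noise is a radial version of the PolyPlace distribution of Hladík and Tětek [10], taken at the limit where their shape parameter equals one. The proof of Lemma 1 follows their method of accounting for shifts and rescalings together.

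### C. Truthful Voting

Moulin [11] showed that, for single-peaked preferences, the deterministic, anonymous, truthful rules based on reported peaks are medians with phantom votes. Xiao [12] and Chen et al. [13] make a published median private by adding random votes. Our phantoms are fixed, and their reciprocals are evenly spaced. Evenly spaced phantoms appear in the work of Caragiannis, Procaccia and Shah [14], and our chooser is a real-valued form of Hirsch's $h$-index [15].

## III. Sealed Voting Framework

### A. Voting Process

Fix any norm on $\mathbb R^d$. Each of $n$ users has a record $x_i\in\mathbb R^d$ with $\|x_i\|\le 1/2$, and casts a vote $v_i$ from a ballot $B\subseteq(0,1]$. The goal is to estimate $f(x)=\sum_i x_i$, which one user can move by at most $1$. Under the maximum norm, for example, $f$ lists the totals of $d$ bounded attributes. We write $v_{(1)}\le\dots\le v_{(n)}$ for the sorted votes.

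A *system* $Q$ assigns to each input $(v,x)$ a distribution $Q(v,x)$ over outputs $o\in\mathbb R^d$. Its *error* at $v$ is

$$\operatorname{err}(v)=\inf\Big\{R:\ \mathbb P_{o\sim Q(v,x)}\big(\|o-f(x)\|\le R\big)\ge \tfrac12\ \text{ for all }x\Big\}.$$

A system is *modular* if it has the two-stage form used in [1]. A chooser $g$ maps $v$ to a finitely supported lottery over $B$, and the level $z$ that is drawn selects a main mechanism $M_z$:

$$Q(v,x)=\sum_z g(v)_z\,M_z(x).$$

The level $z$ is not part of the output. We impose no separate privacy condition on $g$ or on $M_z$.

### B. Privacy

For distributions $P$ and $P'$, write $P\le AP'$ if $P(S)\le AP'(S)$ for all measurable $S$. Write $P\approx_w P'$ if $P\le e^wP'$ and $P'\le e^wP$. Two inputs are *neighbors* if they agree outside the vote and record of one user.

**Definition 1.** *A system is $\epsilon$-private at $v$ if $Q(v,x)\approx_\epsilon Q(v',x')$ for every $x$ and every neighbor $(v',x')$ of $(v,x)$. It keeps the promise $c:B^n\to(0,1]$ if it is $c(v)$-private at every $v$.*

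Equivalently, $Q$ keeps $c$ if $Q(v,x)\approx_w Q(v',x')$ for all neighbors, with $w=\min\{c(v),c(v')\}$. A constant promise is ordinary differential privacy.

### C. Two Basic Estimates

Let $Z\in\mathbb R^d$ have density proportional to $e^{-\rho(\|y\|)}$, where

$$\rho(t)=\begin{cases}0 & t\le 1,\\[2pt] 2d\ln\frac{1+t}{2} & t>1.\end{cases}$$

Let $N(y,\sigma)$ be the law of $y+\sigma Z$, and let $\tau_d$ be the median of $\|Z\|$.

**Lemma 1.** *(a) If $|\ln(\sigma'/\sigma)|\le w/d$ and $\|y-y'\|\le (w/d)\min\{\sigma,\sigma'\}$, then $N(y,\sigma)\approx_w N(y',\sigma')$.*

*(b) For $t\ge1$, $\mathbb P(\|Z\|>t)\le\big(4t/(1+t)^2\big)^d$. Hence $\tau_d\le6$ and $\tau_d\le1+O(d^{-1/2})$.*

*Proof.* (a) Set $\rho'(1)=0$. Checking $t\le 1$ and $t>1$ separately gives

$$\rho'(t)+|t\rho'(t)-d|=d. \tag{1}$$

Let $\beta=\ln(\sigma'/\sigma)$. For $\alpha\in[0,1]$, put $\sigma_\alpha=\sigma e^{\alpha\beta}$ and $y_\alpha=y+\alpha(y'-y)$. Fix an output $o$ and let $t(\alpha)=\|o-y_\alpha\|/\sigma_\alpha$. This function is Lipschitz, and almost everywhere $t'=a-t\beta$ with $|a|\le\|y-y'\|/\sigma_\alpha\le w/d$.

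Up to a constant, the log density of $N(y_\alpha,\sigma_\alpha)$ at $o$ is $-d\ln\sigma_\alpha-\rho(t(\alpha))$. Its derivative is almost everywhere

$$-\rho'(t)\,a+\big(t\rho'(t)-d\big)\beta .$$

The formula remains valid on the set where $t=1$, since $t'=0$ almost everywhere on that set. By (1), the derivative has absolute value at most $w$. Integrating over $\alpha$ proves the claim.

(b) In polar coordinates, the density of $\ln\|Z\|$ at $s>0$ is proportional to $e^{ds-\rho(e^s)}=\cosh(s/2)^{-2d}$. Since $\cosh(a+b)\ge\cosh a\cosh b$ for $a,b\ge0$,

$$\mathbb P(\ln\|Z\|>s)\le\cosh(s/2)^{-2d}\,\mathbb P(\ln\|Z\|>0).$$

Taking $s=\ln t$ gives the tail bound, which equals $\big(1-(\frac{t-1}{t+1})^2\big)^d$. It is below $1/2$ at $t=6$ and, for $d\ge2$, at $t=(\sqrt d+1)/(\sqrt d-1)$. □

**Lemma 2.** *Let $\epsilon\in[d/n,1]$ and $A\ge1$. Suppose $P(x)\le AP'(x)$ for all databases $x$, and $P'(x)\approx_\epsilon P'(x')$ whenever $x$ and $x'$ differ in one record. If every $P(x)$ gives probability at least $1/2$ to the closed ball of radius $R>0$ about $f(x)$, then*

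$$R\ge\frac{d}{60\,\epsilon}\,A^{-1/d}.$$

*Proof.* Let $t=\lceil d/\epsilon\rceil$, so that $t\le n$ and $t\epsilon\le 2d$. Each $y$ with $\|y\|\le t/2$ is the sum of a database with $t$ records equal to $y/t$ and the rest zero. Hence $P'(0)$ gives probability at least $e^{-2d}/(2A)$ to the ball of radius $R$ about $y$.

Choose a maximal set of such points $y$ with pairwise distances greater than $2R$. The balls of radius $2R$ about them cover the ball of radius $t/2$, so there are at least $(t/(4R))^d$ points. The balls of radius $R$ about them are disjoint. Therefore $(t/(4R))^d\le 2Ae^{2d}$, and the claim follows from $8e^2<60$. □

Lemma 2 explains why the elected level must be sealed. For any $(\lambda,B)$ private chooser, the support of $g(v)$ does not depend on $v$.

**Proposition 1.** *Consider a modular system in which the support of $g(v)$ does not depend on $v$. If releasing the pair $(z,o)$ is $\epsilon$-private at one vote vector, where $\epsilon\in[d/n,1]$, then the error is at least $d/(60\epsilon)$ at every vote vector.*

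*Proof.* At the given vector $v$, changing one record changes the measure $g(v)_zM_z(x)$ by a factor of at most $e^\epsilon$. So $M_z$ is $\epsilon$ differentially private for every $z$ in the common support. The same holds for any mixture of these mechanisms, and Lemma 2 applies with $A=1$. □

### D. The Cost of a Promise

Before turning to incentives, we determine what an arbitrary promise $c$ costs. Give the edge between neighboring vote vectors $v,v'$ the length $\min\{c(v),c(v')\}$. Let $D(v,v')$ be the infimum of the lengths of paths from $v$ to $v'$, and define

$$s(v)=\sup_{v'}\ \frac{d}{c(v')}\,e^{-D(v,v')/d}.$$

**Theorem 1.** *Let $c:B^n\to[d/n,1]$. Every system that keeps $c$ has $\operatorname{err}(v)\ge s(v)/60$ at every $v$. The system $Q(v,x)=N(f(x),s(v)+1)$ keeps $c$ and has $\operatorname{err}(v)\le12\,s(v)$ at every $v$.*

*Proof.* (Upper bound) Take neighbors $v,v'$ and let $w=\min\{c(v),c(v')\}$. By the triangle inequality, $s(v)$ and $s(v')$ differ by a factor of at most $e^{w/d}$. Adding $1$ to both preserves this. The larger of $s(v)$ and $s(v')$ is at least $d/w$, so the smaller is at least $(d/w)e^{-w/d}\ge d/w-1$. Both scales are thus at least $d/w$, and Lemma 1(a) gives privacy. Since $s(v)\ge1$, the error is at most $6(s(v)+1)\le12s(v)$.

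(Lower bound) Applying the promise along paths gives $Q(v,x)\le e^{D(v,v')}Q(v',x)$ for all $v'$ and $x$. Apply Lemma 2 with $P=Q(v,\cdot)$, $P'=Q(v',\cdot)$ and $\epsilon=c(v')$, then take the supremum over $v'$. □

Constant factors are lost only outside the exponential. The rate $1/d$ inside it is the same in both bounds, which is why the quorum in Section VI will be exact.

## IV. User Model and Truthfulness

We keep the user model of [1]. In a modular system, each user has a utility function $u$ over levels in $B$ and evaluates lotteries by expected utility. The *unrestricted domain* contains all such functions. A utility function is *single-peaked* if it has a maximizer, is nondecreasing to the left of it, and is nonincreasing to the right.

**Definition 2.** *A chooser is truthful over a domain if, for every $u$ in the domain and all votes of the other users, voting for any maximizer of $u$ maximizes expected utility. It is group truthful if no coalition can make all its members strictly better off by departing from such votes.*

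A chooser is *anonymous* if it is unchanged by permuting the votes. Moulin's rules are the basic deterministic examples.

**Definition 3.** *Let $B=(0,1]$. The phantom median with phantoms $1\ge p_0\ge\dots\ge p_n>0$ is*

$$c(v)=\min_{0\le j\le n}\max\{v_{(j)},p_j\},\qquad v_{(0)}:=0.$$

We use the letter $c$ because the elected level will also be the promise. The next lemma is due to Moulin [11]. We include a proof since our utilities may have ties.

**Lemma 3.** *Phantom medians are anonymous and group truthful for single-peaked preferences.*

*Proof.* Anonymity is immediate. Observe that $c(v)\le\epsilon$ exactly when the number of votes at most $\epsilon$ reaches $\inf\{j:p_j\le\epsilon\}$. Suppose a coalition moves the outcome from $z$ to $z'$ and all its members gain.

If $z'>z$, their truthful votes all exceed $z$. The deviation cannot reduce the number of votes at most $z$, so $z'\le z$, a contradiction.

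If $z'<z$, their truthful votes are all below $z$. Choose $\epsilon\in[z',z)$ at least as large as these votes. The deviation cannot raise the number of votes at most $\epsilon$, so $z\le\epsilon$, again a contradiction. □

## V. Guarantees Over the Unrestricted Domain

Let $B=\{\epsilon_1<\dots<\epsilon_k\}$. We say that a system *respects unanimity* if it is $z$-private at $(z,\dots,z)$ for every $z\in B$. Even this weak requirement is expensive when preferences are arbitrary.

**Theorem 2.** *Suppose $k\ge3$, and consider modular systems whose choosers are truthful over the unrestricted domain.*

*(a) If such a system is $\epsilon$-private at some vote vector, where $4d/n\le\epsilon\le1$, then its error at every vote vector is at least*

$$\frac{d}{120\,\epsilon}\,(n\epsilon)^{-1/d}.$$

*(b) Suppose $n\ge4d/\epsilon_1$, and let*

$$E(z)=\max\Big\{\frac dz,\ \frac d{\epsilon_1}(n\epsilon_1)^{-1/d}\Big\}.$$

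*Every such system that respects unanimity has $\operatorname{err}(z,\dots,z)\ge E(z)/120$ for all $z\in B$. One of them, with an anonymous chooser, has $\operatorname{err}(z,\dots,z)\le24E(z)$ for all $z\in B$.*

*Proof.* (Upper bound) Let the chooser return the vote of a uniformly random user. This is truthful and anonymous. Let $M_z(x)=N(f(x),\sigma_z)$, where

$$\sigma_z=\max\Big\{\frac{2d}z,\ \frac{2d}{\epsilon_1}\Big(\frac{n\epsilon_1}2\Big)^{-1/d}\Big\}\le4E(z).$$

The error bound follows from $\tau_d\le6$.

Any two of these scales differ by a factor of at most $(n\epsilon_1/2)^{1/d}$. By Lemma 1(a), $M_{z'}(x')\le(n\epsilon_1/2)M_z(x')$ for all $z,z'$ and $x'$. A neighbor of the input $((z,\dots,z),x)$ has output distribution

$$P=\big(1-\tfrac1n\big)M_z(x')+\tfrac1nM_{z'}(x').$$

Hence $(1-\frac1n)M_z(x')\le P\le(1+\epsilon_1/2)M_z(x')$. Since $1-\frac1n\ge1-\epsilon_1/4\ge e^{-\epsilon_1/2}$, we have $P\approx_{z/2}M_z(x')$. Finally, $\sigma_z\ge2d/z$ gives $M_z(x')\approx_{z/2}M_z(x)$. So the system respects unanimity.

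(Lower bounds) See Appendix A. □

To see the force of this result, suppose we want error at most $Cd/\epsilon_k$ when everyone votes for $\epsilon_k$. Part (b) then requires

$$n\ge\frac1{\epsilon_1}\Big(\frac{\epsilon_k}{120\,C\,\epsilon_1}\Big)^{d}.$$

If instead $d\ge\ln n$, part (a) shows that voting improves on always using the strictest promised level by at most a constant factor.

## VI. Guarantees Over Single-Peaked Preferences

With single-peaked preferences, much smaller groups can be protected. We take $B=(0,1]$ until the last result of this section.

**Definition 4.** *Let $0\le r<n$ be an integer and let $q>0$. A system honors the $(r,q)$ quorum if, for every $\epsilon\in(0,1]$, it is $\epsilon$-private at every vector with at least $r+q/\epsilon$ votes in $(0,\epsilon]$.*

When $r=0$, any $q/\epsilon$ users can enforce level $\epsilon$, however large the population is. When $r=\lfloor n/2\rfloor$, enforcing it takes $q/\epsilon$ users beyond one half. The corresponding chooser is the *quorum median*

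$$c(v)=\min\Big\{1,\ \min_{1\le j\le n-r}\max\{v_{(r+j)},\,q/j\}\Big\}.$$

This is the phantom median with $p_j=1$ for $j\le r$ and $p_{r+j}=\min\{1,q/j\}$ for $j\ge1$. By Lemma 3, it is anonymous and group truthful.

**Lemma 4.** *The quorum median satisfies $c(v)\ge v_{(r+1)}$. It satisfies $c(v)\le\epsilon$ whenever at least $r+q/\epsilon$ votes are at most $\epsilon$. Changing one vote changes $h(v)=q/c(v)$ by at most $1$.*

*Proof.* The first claim is immediate. For the second, let $r+j$ be the number of votes at most $\epsilon$, so that $\max\{v_{(r+j)},q/j\}\le\epsilon$. For the third, write

$$h(v)=\max\Big\{q,\ \max_{j}\min\{q/v_{(r+j)},\,j\}\Big\}.$$

If $v'$ differs from $v$ in one vote, then $v'_{(i-1)}\le v_{(i)}$ for $i\ge2$. So for $j\ge2$, term $j$ of $h(v)$ exceeds term $j-1$ of $h(v')$ by at most $1$. The term $j=1$ is itself at most $1$, and $q\le h(v')$. Thus $h(v)\le h(v')+1$, and the reverse follows by symmetry. □

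We can now state our main result.

**Theorem 3.** *Let $0<\kappa\le1$, $q=\kappa d$ and $m=n-r\ge d$.*

*(a) There is a modular system whose chooser is the quorum median $c$ and which keeps the promise $c$. It therefore honors the $(r,q)$ quorum. For every $\epsilon\in[d/m,1]$ and every $v$ with $v_{(r+1)}\ge\epsilon$,*

$$\operatorname{err}(v)\le\frac{12}{\kappa}\,m^{1-\kappa}\Big(\frac d\epsilon\Big)^{\kappa}.$$

*When $\kappa=1$, it has $\operatorname{err}(v)\le\tau_d\big(d/c(v)+1\big)$ at every $v$.*

*(b) Take any system that honors the $(r,q)$ quorum, and any $\epsilon\in[d/m,1]$. At a vector $v$ with $m$ votes for $\epsilon$ and $r$ votes for $d/m$,*

$$\operatorname{err}(v)\ge\frac1{450}\,m^{1-\kappa}\Big(\frac d\epsilon\Big)^{\kappa}.$$

*Proof.* (a) Given the elected level $z$, let $h=q/z$ and

$$M_z(x)=N(f(x),\sigma),\qquad \sigma=\kappa^{-1}(m+1)^{1-\kappa}(h+1)^\kappa .$$

Every elected level has $h\le m$, so $\sigma\ge(h+1)/\kappa$.

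Take neighboring inputs with values $h\le h'$ and scales $\sigma\le\sigma'$. The promise requires closeness $w=q/h'$. By Lemma 4, $h+1\ge h'=q/w$. Therefore

$$\sigma\ge\frac{q}{\kappa w}=\frac dw,\qquad \ln\frac{\sigma'}{\sigma}=\kappa\ln\frac{h'+1}{h+1}\le\frac{\kappa}{h+1}\le\frac wd .$$

Lemma 1(a) now shows that the promise is kept.

The error is $\tau_d\sigma$, which gives the claim for $\kappa=1$. If $v_{(r+1)}\ge\epsilon$, then $h+1\le2d/\epsilon$. Together with $m+1\le2m$ and $\tau_d\le6$, this gives the general bound.

(b) See Appendix B. □

For $\kappa=1$ and $r=0$, the system has a simple description. Each vote $v_i$ is a request for noise of radius $d/v_i$. The system finds the largest $h$ such that at least $h$ users request radius at least $h$, and adds noise at scale $h+1$. The error is at most $(1+O(d^{-1/2}))\,d/c(v)$. For large $d$, this matches a $K$-norm mechanism that spends the *entire* elected budget on the data. No fixed fraction $\lambda$ has to be set aside for the votes.

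Part (b) shows that this design cannot be made more responsive by any constant factor. If $0.99\,d/\epsilon$ users can enforce each level $\epsilon$, then the error grows like $n^{0.01}$ even when every user votes for $\epsilon=1$. Neither randomizing the chooser nor giving up truthfulness helps.

Next, we determine the accuracy allowed by the other phantom medians. Define the *overhead* of a system with chooser $c$ as $\sup_v c(v)\operatorname{err}(v)/d$.

**Theorem 4.** *Let $c$ be a phantom median whose distinct phantom values are $1\ge P_0>\dots>P_L\ge d/n$. Let*

$$\Gamma=\max_{0\le a\le b\le L}\ \frac{P_a}{P_b}\exp\Big(-\frac{P_{a+1}+\dots+P_b}{d}\Big).$$

*Every modular system that has chooser $c$ and keeps the promise $c$ has overhead at least $\Gamma/60$. One such system has overhead at most $23\,\Gamma$.*

*Proof.* (Upper bound) We first check that no phantom lies strictly between the outcomes at neighboring vectors. Suppose $c(v')<p_l<c(v)$. Then some $j$ has $v'_{(j)}<p_l$ and $p_j<p_l$, so $j\ge l+1$. It follows that $v_{(l)}\le v'_{(l+1)}<p_l$, giving $c(v)\le p_l$, a contradiction.

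Define

$$s_a=\max_{b\ge a}\ \frac d{P_b}\exp\Big(-\frac{P_{a+1}+\dots+P_b}d\Big).$$

Then $d/P_a\le s_a\le\Gamma d/P_a$. For $a<L$, we have $s_a=\max\{d/P_a,\ e^{-P_{a+1}/d}s_{a+1}\}$, so

$$e^{-P_{a+1}/d}s_{a+1}\le s_a\le s_{a+1}. \tag{2}$$

For a level $z\in[P_L,P_0]$, let $a(z)$ be the least index $a$ with $P_a\le z$. Set $M_z(x)=N(f(x),s_{a(z)}+1)$.

Consider neighboring inputs with levels $z'\le z$. We must show closeness $z'$. If $a(z)=a(z')$, the scales agree and are at least $d/z'$. Otherwise, the first paragraph shows that $z=P_a$ and $P_{a+1}\le z'<P_a$ for some $a$. By (2), the scales differ by a factor of at most $e^{P_{a+1}/d}\le e^{z'/d}$. The smaller one is at least

$$\frac d{P_{a+1}}e^{-P_{a+1}/d}+1\ge\frac d{P_{a+1}}\ge\frac d{z'}.$$

In both cases, Lemma 1(a) applies.

If $a(z)=0$, then $z=P_0$ and $zs_0\le\Gamma d$. If $a(z)=a+1$, then (2) gives $zs_{a+1}\le eP_as_a\le e\Gamma d$. Since $\Gamma\ge1$, the overhead is at most $6(e\Gamma+1)\le23\Gamma$.

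(Lower bound) Let $v^j$ have its first $j$ votes equal to $p_n$ and the rest equal to $1$, so that $c(v^j)=p_j$. Any two consecutive values $P_l,P_{l+1}$ occur at neighboring vectors in this sequence. Hence $M_{P_l}(x)\approx_{P_{l+1}}M_{P_{l+1}}(x)$ for every $x$. For $a\le b$, it follows that

$$M_{P_a}(x)\le e^{P_{a+1}+\dots+P_b}M_{P_b}(x).$$

The promise also makes $M_{P_b}$ differentially private at level $P_b$. Lemma 2, applied to the pair $(a,b)$ that attains $\Gamma$, completes the proof. □

For example, the ordinary median clipped to $[\epsilon_-,\epsilon_+]$ has two phantom values, so $\Gamma\ge\epsilon_+/(e\epsilon_-)$. At level $\epsilon_+$, it must add nearly as much noise as at level $\epsilon_-$.

More generally, an accurate phantom median needs many distinct phantoms. Suppose $P_0\ge e\Gamma P_L$, and let $a$ be the last index with $P_a\ge e\Gamma P_L$. The definition of $\Gamma$ forces $P_{a+1}+\dots+P_L\ge d$, so $L\ge d/(e\Gamma P_L)$.

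A short ballot has no room for so many values. In that case, the generalized randomized medians of [1] can take their place, at the cost of a constant factor in the quorum.

**Proposition 2.** *Let $B=\{\epsilon_1<\dots<\epsilon_k\}\subset(0,1]$, with $k\ge2$, and let $0\le r<n$. There is a modular system whose chooser is anonymous and truthful for single-peaked preferences, with the following properties. For each $z\in B$, it is $z$-private at every vector with at least $r+5d/z$ votes at most $z$. At every $v$, it has $\operatorname{err}(v)\le12d/v_{(r+1)}$.*

*Proof.* Let $M_z(x)=N(f(x),2d/z)$. Let $c$ be the quorum median with $q=5d$, and set $b(v)=\max\{1/\epsilon_k,1/c(v)\}$. By Lemma 4, $b(v)\in[1/\epsilon_k,1/v_{(r+1)}]$, and one vote changes it by at most $1/q$.

Suppose $b=b(v)$ lies in $[1/z^+,1/z]$, where $z<z^+$ are consecutive ballot entries. Put $A=(z^+/z)^d$. The chooser selects $z$ with probability $\theta$ and $z^+$ otherwise, where

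$$\ell(\theta):=\ln\frac{1+\theta(A-1)}{1+(1-\theta)(A-1)}=2d\ln(bz^+)-\ln A. \tag{3}$$

As $b$ crosses the interval, $\theta$ increases from $0$ to $1$. Every level selected is at least $v_{(r+1)}$, which gives the error bound.

To prove truthfulness, fix $z<\epsilon_k$ and let $j$ be the number of votes at most $z$. The probability of a level at most $z$ is a nondecreasing function of $b(v)$ clipped to $[1/z^+,1/z]$. By the formula for $h$ in Lemma 4, this clipped value equals $(j-r)/q$ clipped to the same interval. So the probability is a nondecreasing function of $j$ alone. Taking its increments as transfers expresses the chooser as a generalized randomized median. Such choosers are truthful and anonymous for single-peaked preferences [1, Theorem 2].

To prove privacy, fix $x$ and an output. By Lemma 1(a), the ratio $t$ of the densities of $M_z(x)$ and $M_{z^+}(x)$ lies in $[1/A,A]$. The derivative in $\theta$ of the log density of the mixture is $(t-1)/(1+\theta(t-1))$. This is increasing in $t$, and evaluating it at $t=A$ and $t=1/A$ shows that its absolute value is at most $\ell'(\theta)$. By (3), moving from $b$ to $b'$ therefore changes the log density by at most $2d\,|\ln(b'/b)|$, across any number of intervals.

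Now suppose the quorum for $z$ is met at $v$, so that $b(v)\ge1/z$. Only levels at most $z$ are selected, so changing one record costs at most $z/2$. Changing one vote then costs at most

$$2d\cdot\frac{1/q}{1/z-1/q}=\frac{2dz}{5d-z}\le\frac z2 .$$

The total is at most $z$. □

Taking $r=0$, we see that $5d/\epsilon_1$ single-peaked users suffice to respect unanimity, with error at most $12d/z$ at each $(z,\dots,z)$. This holds on any finite ballot, in contrast with the exponential requirement that follows Theorem 2.

## VII. Discussion

Votes can determine a privacy level with certainty, provided that the level stays secret. For vector sums and single-peaked preferences on $(0,1]$, the chooser needs no randomness, and the critical quorum is $d/\epsilon$. So the size of the smallest group that can be protected grows with the number of statistics released. A system that publishes one total can accurately honor a request for $\epsilon=0.01$ from one hundred users. Under a quorum of the same form, a system that publishes a thousand totals needs one hundred thousand.

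Sealing has costs. Users cannot inspect the elected level, and analysts are not told the scale of the noise. The noise also has polynomial tails, which is why we measure error by its median. Step 3 of Appendix B shows that tails of this order cannot be avoided at the critical quorum. In addition, our constructions are specific to vector-valued queries of bounded sensitivity, whereas the choosers of [1] work with any main mechanism.

Two questions remain open. We have not found the best constant in the quorum for truthful choosers on a given finite ballot. We also do not know the right quorum under approximate differential privacy, where our packing argument no longer applies in its present form.

## Appendix A: Proof of the Lower Bounds in Theorem 2

**Step 1: The effects of different voters add.**

This is the structure behind [1, Theorem 1]. We repeat the argument in a form that uses neither privacy nor anonymity.

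Fix $z\in B$, and consider the utility function that is $-1$ at $z$ and $0$ elsewhere. Every entry other than $z$ maximizes it. By truthfulness, switching between two such entries leaves $g(v)_z$ unchanged. So $g(v)_z=F_z(S)$ for some function $F_z$, where $S$ is the set of users who vote for $z$.

Fix a user $i$, an entry $y\ne z$ and a set $S$ not containing $i$. Let the users in $S$ vote for $z$, and let all others except $i$ vote for a third entry. When $i$ switches from $y$ to $z$, only the probabilities of $y$ and $z$ change. Hence

$$F_z(S\cup\{i\})-F_z(S)=F_y(\{i\})-F_y(\emptyset).$$

The right side does not depend on $S$. Thus $g(v)_z$ is a constant plus a sum of terms that each depend on one vote. By modularity, for all $v$, $v'$ and $x$,

$$Q(v',x)-Q(v,x)=\sum_{i=1}^n\Big[Q\big((v'_i,v_{-i}),x\big)-Q(v,x)\Big], \tag{4}$$

where $(v'_i,v_{-i})$ is $v$ with its $i$th vote replaced by $v_i'$.

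**Step 2: Privacy at one vector constrains every vector.**

Suppose $Q$ is $\epsilon$-private at $v$. Each term on the right of (4) is at most $(e^\epsilon-1)Q(v,x)$. So for every $v'$,

$$Q(v',x)\le\big(1+n(e^\epsilon-1)\big)Q(v,x)\le2n\epsilon\,Q(v,x).$$

The last step uses $n\epsilon\ge4$ and $e^\epsilon-1\le1.72\,\epsilon$.

**Step 3: Apply the packing bound.**

Lemma 2 with $A=2n\epsilon$ gives part (a). For part (b), apply part (a) with $\epsilon=\epsilon_1$ to obtain the second term of $E(z)$. Apply Lemma 2 at $(z,\dots,z)$ with $A=1$ to obtain the first. □

## Appendix B: Proof of the Lower Bound in Theorem 3

**Step 1: Bound the privacy loss accumulated as a quorum forms.**

Fix any $\eta\in[d/m,\epsilon]$ and let $J=\lceil q/\eta\rceil\le m$. Starting from $v^0=v$, obtain $v^1,\dots,v^J$ by changing $J$ of the $m$ votes for $\epsilon$ to $\eta$, one at a time. Then $v^j$ has at least $r+j$ votes at most $\eta$. The quorum has three consequences.

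- All $n$ votes are at most $\epsilon$, and $n\ge r+q/\epsilon$. So the system is $\epsilon$-private at every $v^j$.
- For $1\le j<J$, we have $q/j>\eta$. So if $q/j\le\epsilon$, the system is $(q/j)$-private at $v^j$.
- The system is $\eta$-private at $v^J$.

Charge the step from $v^{j-1}$ to $v^j$ to the guarantee at $v^j$. For every $x$, this gives $Q(v,x)\approx_W Q(v^J,x)$, where

$$\begin{aligned}W&=\eta+\sum_{j=1}^{J-1}\min\{\epsilon,q/j\}\ \le\ \eta+\int_0^{q/\eta}\min\{\epsilon,q/t\}\,dt\\ &=\eta+q+q\ln\frac\epsilon\eta\ \le\ 2d+\kappa d\ln\frac\epsilon\eta .\end{aligned}$$

**Step 2: Apply the packing bound.**

Use Lemma 2 with $P=Q(v,\cdot)$, $P'=Q(v^J,\cdot)$, level $\eta$ and $A=e^W$. We obtain

$$\operatorname{err}(v)\ge\frac{d}{60e^2\,\eta}\Big(\frac\eta\epsilon\Big)^\kappa .$$

Taking $\eta=d/m$ and using $60e^2<450$ proves part (b). □

**Step 3: Derive the tail bound mentioned in Section VII.**

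Let $\kappa=1$, and again take any $\eta\in[d/m,\epsilon]$. By Lemma 2 with $A=1$, there is a database $x$ for which $Q(v^J,x)$ misses $f(x)$ by more than $d/(61\eta)$ with probability greater than $1/2$. Step 1 then gives

$$\mathbb P_{o\sim Q(v,x)}\Big(\|o-f(x)\|>\frac d{61\eta}\Big)\ge\frac{e^{-2d}}2\Big(\frac\eta\epsilon\Big)^d .$$

Over this range of radii, the worst-case tail decays no faster than the inverse $d$th power of the radius, up to a factor depending only on $d$. The noise in Lemma 1(b) has the same exponent.
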